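# Sharp Multiplier Step Sizes and Convergence Rate of an Accelerated Proximal Point Algorithm for Linearly Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm C-APPA of Lu and Wei puts momentum on the primal variable only, keeps the penalty fixed, and shortens the multiplier step. We determine how long this step may be for convex problems that have a KKT pair. For constant parameters we find the exact convergence region. In particular, ordinary momentum $m\in(-1,1)$ and relative multiplier step $\eta>0$ give weak convergence on all such problems if and only if $\eta\le2$ and $m(1+\eta)\le1$. For Güler's vanishing coefficients, under a growth condition that admits constant proximal parameters, the threshold is $3/2$ times the step of C-APPA. Below it the multipliers converge weakly and the objective and feasibility errors vanish. Above it the method diverges on a problem in $\ell^2$. Below the threshold, with a constant proximal parameter and bounded iterates, the last-iterate errors are $o(1/\log k)$, and this rate cannot be improved even in dimension one.

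## 1. Introduction

The proximal point algorithm (PPA) of Martinet [1] minimizes a convex function $f$ by the iteration

$$x_{k+1}=\arg\min_x\Big\{f(x)+\frac1{2\beta_k}\|x-x_k\|^2\Big\}.\tag{1}$$

Rockafellar [2] used it to obtain the proximal method of multipliers for constrained problems. Following Nesterov [3], Güler [4] moved the proximal center in (1) to an extrapolated point and proved

$$f(x_k)-\min f=O(\Lambda_k^{-2}),\qquad \Lambda_k:=\sum_{j=0}^{k-1}\sqrt{\beta_j}.\tag{2}$$

Several authors have added momentum to multiplier methods. Alvarez and Attouch [5] proved convergence of the inertial PPA for constant momentum below $1/3$. Chen et al. [6, 7] carried this bound over to augmented Lagrangian and alternating direction methods that extrapolate both the primal variable and the multiplier. Hien et al. [8] used primal inertia for structured nonconvex problems. He et al. [9] studied a differential system with primal inertia and constant friction, and gave a sufficient condition on the friction that yields an ergodic rate $O(1/t)$.

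With momentum tending to one, Li and Lin [10] obtained the last-iterate rate $O(1/k)$ from a plain multiplier update and a penalty of order $k$; see also Sabach and Teboulle [11]. Boţ et al. [12] and, recently, He et al. [13] obtained the rates $O(1/k^2)$ and $o(1/k^2)$ together with convergence of the iterates. Their methods also extrapolate the multiplier, and the penalty in their subproblems grows like $k^2$.

We consider the problem

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax=b,\tag{3}$$

where $\mathcal X,\mathcal Y$ are real Hilbert spaces, $f$ is proper, lower semicontinuous and convex, and $A:\mathcal X\to\mathcal Y$ is bounded and linear. The algorithm C-APPA of Lu and Wei [14] keeps the penalty $\sigma$ fixed. It has a relaxation constant $c\in(0,2)$, and it uses Güler's extrapolation coefficient $\alpha_k$ a second time, as the relative length $\eta_k$ of the multiplier step.

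The convergence theorem and the $O(1/k^2)$ estimate in [14] assume $\inf_k\alpha_k>0$. This forces $\beta_k$ to grow at least geometrically, so even a constant $\beta_k$ is not covered. It is therefore natural to ask: *how long a multiplier step does a given primal momentum allow, and what rate results?*

We prove the following for problems with a KKT pair.

(1) With constant parameters $\alpha,c\in(0,2)$ and $\eta>0$, the method converges weakly on every problem if and only if

$$\frac1\eta\ \ge\ \max\Big\{\frac12,\ \frac1\alpha-\frac1c\Big\}.\tag{4}$$

Thus the classical step $\eta=1$ allows primal momentum up to exactly $1/2$, compared with the bound $1/3$ in [5–7]. Condition (4) is an exact discrete counterpart of the sufficient condition in [9].

(2) With Güler's coefficients and $\eta_k=\gamma\alpha_k$, suppose that $\Lambda_k\to\infty$ and $\sqrt{\beta_k}=o(\Lambda_k)$. For $\gamma<3/2$, the multipliers converge weakly and the objective and feasibility errors vanish. This includes C-APPA, for which $\gamma=1$. For $\gamma>3/2$, the method diverges on a problem in $\ell^2$.

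(3) In the convergent case of (2), both errors are $o(1/\log\Lambda_k)$ at the last iterate, provided the primal iterates are bounded. This rate is optimal when $\inf_k\beta_k>0$.

Section 2 gives the algorithm and two basic relations. Section 3 establishes the step size thresholds, and Section 4 the rate and its optimality. Section 5 concludes.

## 2. An Accelerated PPA with a Free Multiplier Step

The augmented Lagrangian of (3) is

$$\mathcal L_\sigma(x,\lambda)=f(x)-\langle\lambda,Ax-b\rangle+\frac\sigma2\|Ax-b\|^2 .$$

We study the following algorithm.

(i) Step 0: choose $x_0=v_0\in\mathcal X$, $\lambda_0\in\mathcal Y$, $\sigma>0$ and $c\in(0,2)$. Set $k=0$.

(ii) Step 1: given $\alpha_k,\beta_k,\eta_k>0$, compute

$$y_k=(1-\alpha_k)x_k+\alpha_kv_k,\qquad x_{k+1}=\arg\min_x\Big\{\mathcal L_\sigma(x,\lambda_k)+\frac1{2\beta_k}\|x-y_k\|^2\Big\}.\tag{5}$$

(iii) Step 2: update

$$v_{k+1}=v_k+\frac c{\alpha_k}(x_{k+1}-y_k),\qquad \lambda_{k+1}=\lambda_k-\eta_k\sigma(Ax_{k+1}-b).\tag{6}$$

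(iv) Step 3: increase $k$ by one and return to Step 1.

Under the *constant rule*, $\alpha_k=\alpha\in(0,2)$, $\beta_k=\beta$ and $\eta_k=\eta$. Under *Güler's rule*, we fix $a_0,\gamma>0$ and determine $\alpha_k\in(0,1)$ and $\eta_k$ from $\beta_k$ by

$$\alpha_k^2=c\beta_ka_{k+1},\qquad a_{k+1}=(1-\alpha_k)a_k,\qquad \eta_k=\gamma\alpha_k.\tag{7}$$

**Remark 1.** Rule (7) with $\gamma=1$ is C-APPA, and our $\lambda_k$ is the $\tilde\lambda_k$ of [14]. If $\alpha_k\ge\underline\alpha>0$ for all $k$, then (7) gives $\beta_k\ge\underline\alpha^2/(ca_0(1-\underline\alpha)^{k+1})$. This is the geometric growth mentioned above.

**Assumption 1.** Problem (3) has a KKT pair $(\bar x,\bar\lambda)$, that is, $A\bar x=b$ and $A^*\bar\lambda\in\partial f(\bar x)$.

This assumption holds throughout. Fix such a pair, put $f^*=f(\bar x)$, and translate $\mathcal X$ so that $\bar x=0$ and $b=0$. Define

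$$h(x)=f(x)-f^*-\langle\bar\lambda,Ax\rangle,\qquad B=\sqrt\sigma A,$$

$$h_k=h(x_k),\qquad r_k=Bx_k,\qquad p_k=\frac{\bar\lambda-\lambda_k}{\sqrt\sigma},\qquad g_k=\frac{y_k-x_{k+1}}{\beta_k}.$$

Then $h\ge0=h(0)$. Both $\|Ax_k-b\|$ and $|f(x_k)-f^*|$ are at most a constant times $h_k+\|r_k\|$. By (5) and (6), there is $s_{k+1}\in\partial h(x_{k+1})$ with

$$g_k=s_{k+1}+B^*(p_k+r_{k+1}),\qquad p_{k+1}=p_k+\eta_kr_{k+1}.\tag{8}$$

Convexity gives $\pi_k:=\langle s_k,x_k\rangle\ge h_k\ge0$ for $k\ge1$, and

$$h(x)+\langle p_k+r_{k+1},Bx\rangle\ge\langle g_k,x\rangle-\pi_{k+1}\qquad(x\in\mathcal X).\tag{9}$$

A point $x$ solves (3) exactly when $h(x)=0$ and $Bx=0$. A solution forms a KKT pair with $\bar\lambda-\sqrt\sigma p$ exactly when

$$h(x')+\langle p,Bx'\rangle\ge0\quad\text{for all }x'\in\mathcal X.\tag{10}$$

We write $\Delta z_k=z_{k+1}-z_k$ for any sequence $\{z_k\}$.

**Lemma 1.** *Let $L_k=h_k+\langle p_k,r_k\rangle+\frac12\|r_k\|^2$. For $k\ge1$,*

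$$\Delta L_k\le\langle g_k,\Delta x_k\rangle+\eta_k\|r_{k+1}\|^2,\tag{11}$$

$$\frac{\|p_{k+1}\|^2-\|p_k\|^2}{2\eta_k}=\langle g_k,x_{k+1}\rangle-\pi_{k+1}-\Big(1-\frac{\eta_k}2\Big)\|r_{k+1}\|^2.\tag{12}$$

*Proof.* The convex function $h(x)+\langle p_k,Bx\rangle+\frac12\|Bx\|^2$ has the subgradient $g_k$ at $x_{k+1}$. Its values at $x_k$ and $x_{k+1}$ are $L_k$ and $L_{k+1}-\eta_k\|r_{k+1}\|^2$, which gives (11). By (8), both sides of (12) equal $\langle p_k,r_{k+1}\rangle+\frac{\eta_k}2\|r_{k+1}\|^2$. $\square$

## 3. Global Convergence

Our Lyapunov functions come from weighted sums of (11) and (12), in the spirit of integral quadratic constraints [15]. We also use Opial's lemma [16]: if $\|z_k-z\|$ converges for every $z$ in a nonempty set $\Omega$, and all weak cluster points of $\{z_k\}$ lie in $\Omega$, then $\{z_k\}$ converges weakly to a point of $\Omega$.

We begin with the constant rule. Put

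$$\mu=\frac1\eta,\qquad \delta=\mu+\frac1c-\frac1\alpha,\qquad \alpha'=1-\frac\alpha2,\qquad c'=1-\frac c2 .$$

Condition (4) says that $\mu\ge\frac12$ and $\delta\ge0$. Let $u_k=\beta g_k$, $\zeta_0=0$ and $\zeta_{k+1}=(1-\alpha)\zeta_k-u_k$. Since $\Delta x_k=\alpha(v_k-x_k)-u_k$ and $\alpha\Delta v_k=-cu_k$, induction gives

$$\alpha(v_k-x_k)=(c-\alpha)\zeta_k,\qquad u_k=-\alpha\zeta_k-\Delta\zeta_k,\qquad \Delta x_k=c\zeta_k+\Delta\zeta_k.\tag{13}$$

**Lemma 2.** *Assume the constant rule and (4), and let*

$$U_k=(\mu-\tfrac12)L_k+\frac\mu2\|p_k\|^2,\qquad V_k=\frac\alpha{2c}\|v_k\|^2+\frac{\alpha c'\mu+\alpha'c\delta}2\|\zeta_k\|^2 .$$

*Then, for $k\ge1$, we have $U_k\ge\frac14\|p_k\|^2$, and $E_k=U_k+V_k/\beta$ satisfies*

$$E_{k+1}+\pi_{k+1}+\frac{\mu\alpha'c'}\beta\|\Delta\zeta_k\|^2\le E_k.\tag{14}$$

*Proof.* The lower bound follows from

$$U_k=(\mu-\tfrac12)\big(h_k+\tfrac12\|p_k+r_k\|^2\big)+\tfrac14\|p_k\|^2.$$

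Add $\mu-\frac12$ times (11) to (12). The terms in $\|r_{k+1}\|^2$ cancel, leaving

$$\Delta U_k+\pi_{k+1}\le\langle g_k,\ x_{k+1}+(\mu-\tfrac12)\Delta x_k\rangle.\tag{15}$$

Let $\bar\zeta=(\zeta_k+\zeta_{k+1})/2$. By (13), $u_k=-\alpha\bar\zeta-\alpha'\Delta\zeta_k$ and $\Delta x_k=c\bar\zeta+c'\Delta\zeta_k$. Moreover,

$$x_{k+1}+(\mu-\tfrac12)\Delta x_k=\frac{x_k+x_{k+1}}2+\mu\Delta x_k=\frac{v_k+v_{k+1}}2+c\delta\bar\zeta+\mu c'\Delta\zeta_k .$$

Take the inner product with $u_k$. Using $u_k=-(\alpha/c)\Delta v_k$ in the first term and $2\langle\bar\zeta,\Delta\zeta_k\rangle=\|\zeta_{k+1}\|^2-\|\zeta_k\|^2$ in the others, we get

$$\langle u_k,\ x_{k+1}+(\mu-\tfrac12)\Delta x_k\rangle=-\Delta V_k-\alpha c\delta\|\bar\zeta\|^2-\mu\alpha'c'\|\Delta\zeta_k\|^2 .$$

Together with (15), this proves (14). $\square$

**Theorem 1.** *Consider the constant rule with $\alpha,c\in(0,2)$ and $\beta,\sigma,\eta>0$.*

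*(1) If (4) holds, then $(x_k,\lambda_k)$ converges weakly to a KKT pair, $\|Ax_k-b\|\to0$ and $f(x_k)\to f^*$. At the average $\hat x_k=\frac1k\sum_{j=1}^kx_j$, both errors are $O(1/k)$.*

*(2) If (4) fails, there are a problem with $\mathcal X=\mathcal Y=\mathbb R$ and $f=0$, and a feasible start, for which $\{x_k\}$ is unbounded.*

*Proof.* (1) By Lemma 2 and (13), the sequences $p_k,v_k,\zeta_k,x_k$ are bounded, $\sum h_k\le\sum\pi_k<\infty$, and $\Delta\zeta_k\to0$.

If $\{z_k\}$ is bounded and $\Delta^2z_k\to0$, then $\Delta z_k\to0$. Indeed, $n\Delta z_k=z_{k+n}-z_k+o(1)$ for each fixed $n$. We use this observation twice. First, $\Delta u_k\to0$ by (13), so it applies to $v_k$ and gives $u_k\to0$. By (13), $\zeta_k$, $v_k-x_k$ and $\Delta x_k$ then tend to zero. Second, $\Delta^2p_k=\eta B\Delta x_{k+1}\to0$, so it applies to $p_k$ and gives $r_k\to0$.

Thus both errors vanish, and weak cluster points of $\{x_k\}$ solve (3). Passing to the limit in (9) shows that weak cluster points of $\{p_k\}$ satisfy (10). Finally,

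$$E_k=\frac\alpha{2c\beta}\|x_k-\bar x\|^2+\frac1{2\eta\sigma}\|\lambda_k-\bar\lambda\|^2+o(1)$$

converges for every KKT pair, so Opial's lemma applies in this weighted norm. The ergodic bounds follow from $h(\hat x_k)\le\frac1k\sum_{j\ge1} h_j$ and $B\hat x_k=(p_k-p_0)/(\eta k)$.

(2) Take $f=0$, $b=0$, $x_0=0$, $p_0=1$, and put $\omega=\beta B^2>0$. Applying the $z$-transform to (8) and (13) gives, for large $|z|$,

$$\sum_{k\ge0}r_kz^{-k}=-\frac{\omega z(z-1+c)}{\chi(z)},$$

$$\chi(z)=(z-1)^2(z-1+\alpha)+\omega z(z-1+c)(z-1+\eta).$$

The zeros of the numerator lie in the open unit disk. Hence $\{r_k\}$ is unbounded whenever $\chi$ has a root with $|z|>1$.

If $\eta>2$, then $\chi(-1)=\omega(2-c)(\eta-2)-4(2-\alpha)$ is positive for large $\omega$. So $\chi$ has a root below $-1$.

If $\delta<0$, put $z=1+\epsilon$ and $\vartheta=\sqrt{\omega c\eta/\alpha}$. Near $\epsilon=0$, the equation $\chi=0$ reads

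$$\epsilon^2=-\vartheta^2\big(1+(1+\delta)\epsilon+O(\epsilon^2)\big).$$

After taking square roots, the implicit function theorem gives a root $\epsilon=i\vartheta-\frac12(1+\delta)\vartheta^2+O(\vartheta^3)$. For this root, $|z|^2=1-\delta\vartheta^2+O(\vartheta^3)>1$ when $\omega$ is small. $\square$

**Remark 2.** For $c=1$ we have $y_k=x_k+m(x_k-x_{k-1})$ with $m=1-\alpha$, and (4) becomes $\eta\le2$ and $m(1+\eta)\le1$.

**Remark 3.** If $\beta\sigma\|A\|^2<1$, we may give $\mathcal X$ the inner product induced by $I-\beta\sigma A^*A$. The subproblem in (5) then becomes the linearized step

$$x_{k+1}=\operatorname{prox}_{\beta f}\big(y_k+\beta A^*(\lambda_k-\sigma(Ay_k-b))\big).$$

In the scalar example, $\omega=\beta\sigma A^2/(1-\beta\sigma A^2)$ still takes every positive value. So (4) is also the exact region for the linearized method on problems with $\beta\sigma\|A\|^2<1$.

We now turn to Güler's rule.

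**Assumption 2.** The parameters satisfy (7), $\Lambda_k\to\infty$, and $\sqrt{\beta_k}/\Lambda_k\to0$.

No monotonicity is required. For example, $\beta_k$ may vary arbitrarily between two positive multiples of $(k+1)^s$, where $s>-2$. Put $S_k=\sum_{j<k}\alpha_j$. By (7),

$$a_{k+1}^{-1/2}-a_k^{-1/2}=\frac{\sqrt{c\beta_k}}{1+\sqrt{1-\alpha_k}},$$

so $\frac12\sqrt c\,\Lambda_k\le a_k^{-1/2}-a_0^{-1/2}\le\sqrt c\,\Lambda_k$. Assumption 2 therefore gives

$$\alpha_k\to0,\qquad a_k\le a_0\exp(-S_k),\qquad S_k\sim\log(a_0/a_k)\sim2\log\Lambda_k\to\infty.\tag{16}$$

Let $\tau_k=\alpha_k/a_{k+1}=c\beta_k/\alpha_k=a_{k+1}^{-1}-a_k^{-1}$. Then

$$\Delta v_k=-\tau_kg_k,\qquad\Delta x_k=\alpha_k(v_k-x_k-\tau_kg_k/c).\tag{17}$$

We use the scaled variables

$$\xi_k=\sqrt{a_k}\,x_k,\qquad w_k=\sqrt{a_k}\,(v_k-x_k),\qquad e_k=\sqrt{a_k}\,\tau_kg_k.$$

They satisfy $\alpha_kg_k=(1-\alpha_k)\sqrt{a_k}\,e_k$ and

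$$\begin{aligned}\xi_{k+1}&=\sqrt{1-\alpha_k}\,\big[\xi_k+\alpha_k(w_k-e_k/c)\big],\\ w_{k+1}&=\sqrt{1-\alpha_k}\,\big[w_k-e_k-\alpha_k(w_k-e_k/c)\big].\end{aligned}\tag{18}$$

**Lemma 3.** *Assume (7). For $\theta\in[0,\frac32]$ let*

$$Q(\xi,w)=\tfrac12\|w\|^2+\theta\langle w,\xi\rangle+\theta\|\xi\|^2,\qquad Q_k=Q(\xi_k,w_k),$$

*and put $\kappa=(2-c)/(4c)$. There is $K>0$, depending only on $c$, such that $\alpha_k\le1/K$ implies*

$$\begin{aligned}\Delta Q_k+\langle g_k,\Delta x_k+\theta\alpha_kx_{k+1}\rangle\le{}&-\alpha_k(\tfrac32-\theta-K\alpha_k)\|w_k\|^2\\&-\alpha_k(\theta-K\alpha_k)\|\xi_k\|^2-\kappa\|e_k\|^2.\end{aligned}\tag{19}$$

*Proof.* Drop the index $k$, and let $\hat\xi,\hat w$ be the two brackets in (18). The left side of (19) equals

$$(1-\alpha)\big[Q(\hat\xi,\hat w)+\langle e,\ w-e/c+\theta\hat\xi\rangle\big]-Q(\xi,w).$$

This is a quadratic form in $(\xi,w,e)$ whose coefficients are polynomials in $\alpha$ and $\theta$. At $\alpha=0$ it equals $-2\kappa\|e\|^2$. For $e=0$, its derivative in $\alpha$ at $\alpha=0$ is

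$$-Q(\xi,w)-(1-\theta)\|w\|^2+\theta\langle w,\xi\rangle=-(\tfrac32-\theta)\|w\|^2-\theta\|\xi\|^2 .$$

The remaining terms are bounded by a constant, depending only on $c$, times

$$\alpha\|e\|(\|e\|+\|w\|+\|\xi\|)+\alpha^2(\|w\|^2+\|\xi\|^2).$$

Young's inequality now gives (19). $\square$

The next lemma describes the method on scalar problems with a small constraint coefficient.

**Lemma 4.** *Let Assumption 2 hold. Take $\mathcal X=\mathcal Y=\mathbb R$, $f=0$, $b=0$, $B\neq0$, $x_0=0$ and $p_0=1$. For $t>0$, let $k=k(B,t)$ be the first index with $B^2/a_k\ge t$. As $B\to0$,*

$$p_k\to P(t):={}_1F_2(\gamma;1,2;-t),\qquad r_k\to R(t):=-\frac t2\,{}_1F_2(\gamma+1;2,3;-t).$$

*Proof.* Put $t_k=B^2/a_k$, $z_k=Bv_k$ and $q_{k+1}=p_k+r_{k+1}$. Then $\alpha_k=\Delta t_k/t_{k+1}$, and (8) and (17) become

$$\Delta z_k=-q_{k+1}\Delta t_k,\qquad\Delta r_k=\alpha_k\big(z_k-r_k-q_{k+1}\Delta t_k/c\big),\qquad\Delta p_k=\gamma\alpha_kr_{k+1}.\tag{20}$$

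With $N_k=\max_{1\le j\le k}|q_j|$, induction gives

$$|z_k|\le t_kN_k,\qquad|r_k|\le(1+1/c)t_kN_k,\qquad|p_k-1|\le\gamma(1+1/c)t_kN_k .$$

Hence $N_k\le1+K't_kN_k$, where $K'=(1+\gamma)(1+1/c)$. So $N_k\le2$ as long as $t_k\le1/(2K')$.

As $B\to0$, the indices for which $t_{k+1}$ exceeds a fixed positive number tend to infinity. Since $\alpha_k\to0$, the mesh of the grid $\{t_k\}$ tends to zero on each compact subinterval of $(0,\infty)$. There, (20) is a linear one-step scheme with local error $O((\Delta t_k)^2)$ for the system

$$Z'=-(P+R),\qquad(tR)'=Z,\qquad tP'=\gamma R.\tag{21}$$

By the discrete Gronwall inequality and the Arzelà–Ascoli theorem, every sequence $B\to0$ has a subsequence along which the linear interpolants converge locally uniformly. The limit solves (21) and satisfies $(Z,R,P-1)=O(t)$ at $0$.

There is only one such solution. For the difference of two of them, integrating (21) shows that $N(t)=\sup_{(0,t]}|P+R|$ satisfies $N(t)\le K'tN(t)$. The difference therefore vanishes near $0$, and hence everywhere.

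Finally, substituting $P=\sum P_nt^n$ with $P_0=1$ into (21) gives $(n+1)^2(n+2)P_{n+1}=-(n+\gamma)P_n$. Together with $R=tP'/\gamma$, this yields the stated functions. $\square$

**Theorem 2.** *Let Assumption 2 hold.*

*(1) If $0<\gamma<3/2$, then $\|Ax_k-b\|\to0$, $f(x_k)\to f^*$, and $\lambda_k$ converges weakly to a Lagrange multiplier. If, in addition, $\mathcal X$ is finite dimensional and the solution set is bounded, then $\{x_k\}$ is bounded and its distance to that set tends to zero.*

*(2) If $\gamma>3/2$, there are a problem with $\mathcal X=\mathcal Y=\ell^2$ and $f=0$, and a feasible start, for which $\sup_k\|Ax_k-b\|=\infty$.*

*Proof.* (1) For $\theta\in(\gamma,\frac32)$ define

$$\begin{aligned}E_k^\theta&=L_k+\frac\theta{2\gamma}\|p_k\|^2+Q_k\\&=h_k+\frac12\|p_k+r_k\|^2+\frac{\theta-\gamma}{2\gamma}\|p_k\|^2+\frac12\|w_k+\theta\xi_k\|^2+\theta\Big(1-\frac\theta2\Big)\|\xi_k\|^2.\end{aligned}$$

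Add (11), $\theta\alpha_k$ times (12), and (19). The coefficient of $\|r_{k+1}\|^2$ on the right is $-\alpha_k(\theta-\gamma-\theta\eta_k/2)$. Since $\alpha_k\to0$, there are $k_0\ge1$ and $\epsilon>0$, independent of the problem, such that for $k\ge k_0$,

$$E_{k+1}^\theta+\epsilon\alpha_k\big(\pi_{k+1}+\|r_{k+1}\|^2+\|w_k\|^2\big)+\kappa\|e_k\|^2\le E_k^\theta.\tag{22}$$

Thus $E_k^\theta$ converges, the sequences $h_k,p_k,r_k,w_k,\xi_k$ are bounded, and

$$\sum_{k\ge k_0}\Big[\alpha_k\big(\pi_{k+1}+\|r_{k+1}\|^2+\|w_k\|^2\big)+\|e_k\|^2\Big]<\infty.\tag{23}$$

The energy $E_k^\theta$ is affine in $\theta$. Comparing two values of $\theta$, a device also used in [17], shows that both

$$H_k:=L_k+\tfrac12\|w_k\|^2\qquad\text{and}\qquad\frac{\|p_k\|^2}{2\gamma}+\langle w_k,\xi_k\rangle+\|\xi_k\|^2\tag{24}$$

converge. By (23) and $\sum\alpha_k=\infty$, the quantities $\pi_{k+1},r_{k+1},w_k,e_k$ tend to zero along a common subsequence. So does $w_{k+1}$, by (18). Hence $H_k\to0$.

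We use the following elementary consequence of $\sum\alpha_k=\infty$:

$$0\le z_{k+1}\le(1-\alpha_k/2)z_k+\epsilon_k,\quad\sum|\epsilon_k|<\infty\quad\Longrightarrow\quad z_k\to0.\tag{25}$$

By (18) and Young's inequality,

$$\|\xi_{k+1}\|^2\le(1-\alpha_k/2)\|\xi_k\|^2+3\alpha_k\|w_k-e_k/c\|^2.$$

So $\xi_k\to0$ by (23) and (25), and (24) shows that $\|p_k\|$ converges.

Next define

$$\bar q_k=a_k\sum_{j<k}\tau_j(p_j+r_{j+1}),\qquad\bar\pi_k=a_k\sum_{j<k}\tau_j\pi_{j+1}.$$

The weights $a_k\tau_j$ sum to $1-a_k/a_0\le1$, and $h\ge0$. Summing (9) with these weights and using (17) gives

$$h(x)+\langle\bar q_k,Bx\rangle\ge a_k\langle v_0-v_k,x\rangle-\bar\pi_k\qquad(x\in\mathcal X).\tag{26}$$

The averages satisfy $\bar\pi_{k+1}=(1-\alpha_k)\bar\pi_k+\alpha_k\pi_{k+1}$ and

$$\bar q_{k+1}-p_{k+1}=(1-\alpha_k)(\bar q_k-p_k)+\alpha_k(1-\gamma)r_{k+1}.$$

By (23), (25) and the convexity of $\|\cdot\|^2$, we get $\bar\pi_k\to0$ and $\bar q_k-p_k\to0$. Note also that $\sqrt{a_k}(v_0-v_k)$ is bounded.

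Taking $x=x_k$ in (26) and using $\xi_k\to0$ gives $\liminf(h_k+\langle p_k,r_k\rangle)\ge0$. Since $H_k\to0$, it follows that $r_k\to0$ and $w_k\to0$, and then $h_k\to0$. Taking $x$ fixed in (26) shows that weak cluster points of $\{p_k\}$ satisfy (10). The multiplier $\bar\lambda$ was arbitrary, so Opial's lemma applies to $\{\lambda_k\}$.

In finite dimension, a closed convex function with one nonempty bounded sublevel set has all its sublevel sets bounded [18, Corollary 8.7.1]. Applying this to $h+\|B\cdot\|^2$ proves the last assertion.

(2) The classical expansion of ${}_1F_2$ [19, §16.11] gives, as $t\to\infty$,

$$R(t)=\frac{t^{(2\gamma-3)/4}}{\sqrt\pi\,\Gamma(\gamma+1)}\Big[\cos\Big(2\sqrt t+\frac{(2\gamma-3)\pi}4\Big)+O(t^{-1/2})\Big]+O(t^{-\gamma}).$$

So $R$ is unbounded for $\gamma>3/2$. On $\ell^2$ take $f=0$, $b=0$, $B=\operatorname{diag}(1/n)$ and $x_0=0$. Each map $p_0\mapsto r_k$ is a bounded diagonal operator whose entries are the scalar iterates of Lemma 4. The supremum of the norms of these operators is therefore at least $\sup_t|R(t)|=\infty$. The uniform boundedness principle gives $p_0\in\ell^2$ with $\sup_k\|r_k\|=\infty$. $\square$

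**Remark 4.** For C-APPA itself, $P(t)=J_1(2\sqrt t)/\sqrt t$ and $R(t)=-J_2(2\sqrt t)$, where $J_1,J_2$ are Bessel functions. At a positive zero $t$ of $P$, Lemma 4 gives

$$\mathcal L_\sigma(x_k,\lambda_{k-1})-f^*\to R(t)^2/2>0,$$

although $x_0=\bar x$. Hence estimate (93) of [14], which would make this quantity nonpositive, does not hold in general. Its proof uses equation (102) there, whose sign is opposite to that of the multiplier update.

## 4. The Convergence Rate of C-APPA

In this section Assumption 2 holds, $0<\gamma<3/2$, and $\{x_k\}$ is bounded. Boundedness is automatic if $\operatorname{dom}f$ is bounded. By Theorem 2, it also holds in finite dimension when the solution set is bounded, as assumed in [14, Theorem 2].

Let $D$ bound $\|B\|$, $\|p_0\|$, $\sup_k\|x_k\|$ and $\sup_{k\ge1}h_k$. We write $C$ for constants that depend only on $D$ and the parameters of the algorithm. Fix one $\theta$ in (22). We enlarge $k_0$ when needed, depending only on the parameters, and assume $\eta_k\le\frac12$ for $k\ge k_0$. Since $v_{k_0}$ and $p_{k_0}$ depend linearly on $p_0,x_0,\dots,x_{k_0}$, we have $E^\theta_{k_0}\le C$. So the sum (23) is at most $C$, as are $\|p_k\|$, $\|w_k\|$ and $\|e_k\|$ for $k\ge k_0$.

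We construct affine minorants of $h$ as in Güler's estimate functions [4], but with the multiplier steps as weights. Let $\ell_{k_0}=0$ and

$$\ell_{k+1}(x)=(1-\eta_k)\ell_k(x)+\eta_k\big(h_{k+1}+\langle s_{k+1},x-x_{k+1}\rangle\big).$$

Write $\ell_k(x)=\langle\bar s_k,x\rangle-\Phi_k$. Since $\ell_k\le h$, both $\Phi_k$ and $G_k:=h_k-\ell_k(x_k)$ are nonnegative. With $\bar g_k=\bar s_k+B^*p_k$, relation (8) gives

$$s_{k+1}-\bar s_k=g_k-\bar g_k-B^*r_{k+1},\qquad\Delta\bar g_k=\eta_k(g_k-\bar g_k).\tag{27}$$

Put $\nu_k=\exp(-\gamma S_k/3)$. Then

$$\sqrt{a_k}\le C\nu_k,\qquad\nu_{k+1}\ge(1-\eta_k/3)\nu_k,\qquad\sum_{j\ge k}\alpha_j\nu_j\le C\nu_k .$$

**Lemma 5.** *For $l\ge k\ge k_0$, we have $\|\bar g_k\|\le C\nu_k$ and*

$$-\sum_{j=k}^{l-1}\langle\bar g_j,\Delta x_j\rangle\le\gamma\sum_{j=k}^{l-1}\alpha_j\langle w_j,w_j-e_j/c\rangle+C\nu_k.\tag{28}$$

*Proof.* Let $\rho_k=\bar g_k+\gamma a_kv_k$. By (17), $a_{k+1}v_{k+1}=(1-\alpha_k)a_kv_k-\alpha_kg_k$. Combining this with (27) eliminates $g_k$:

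$$\rho_{k+1}=(1-\eta_k)\rho_k+\eta_k(\gamma-1)a_kv_k .$$

Here $\|a_kv_k\|=\sqrt{a_k}\|w_k+\xi_k\|\le C\nu_k$. Induction gives $\|\rho_k\|\le C\nu_k$, and hence $\|\bar g_k\|\le C\nu_k$ and $\|\Delta\rho_k\|\le C\alpha_k\nu_k$. By (17),

$$-\langle\bar g_j,\Delta x_j\rangle=\gamma\alpha_j\langle w_j+\xi_j,\ w_j-e_j/c\rangle-\langle\rho_j,\Delta x_j\rangle .$$

The terms containing $\xi_j$ sum to at most $C\nu_k$, because $\|\xi_j\|\le C\nu_j$. The same bound holds for the terms containing $\rho_j$, by summation by parts and the boundedness of $\{x_j\}$. $\square$

**Lemma 6.** *Let $M_k=G_k+\frac12\|r_k\|^2+\frac12\|w_k\|^2$. There is $\epsilon>0$, depending only on the parameters, such that for $l\ge k\ge k_0$,*

$$M_l+\epsilon\sum_{j=k}^{l-1}\big(\alpha_jG_{j+1}+\alpha_j\|w_j\|^2+\|e_j\|^2\big)\le M_k+C\nu_k,\tag{29}$$

$$\sum_{j\ge k}\alpha_jM_{j+1}\le C(\Phi_k+M_k+\nu_k).\tag{30}$$

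*Proof.* The definition of $\ell_{j+1}$ and convexity give

$$(1+\eta_j)G_{j+1}\le\frac{G_{j+1}}{1-\eta_j}=h_{j+1}-\ell_j(x_{j+1})\le G_j+\langle s_{j+1}-\bar s_j,\Delta x_j\rangle .$$

By (27) and $2\langle r_{j+1},\Delta r_j\rangle\ge\|r_{j+1}\|^2-\|r_j\|^2$, it follows that

$$(1+\eta_j)G_{j+1}+\tfrac12\|r_{j+1}\|^2\le G_j+\tfrac12\|r_j\|^2+\langle g_j-\bar g_j,\Delta x_j\rangle .$$

Add (19) with $\theta=0$, sum over $j$, and use (28). The terms $K\alpha_j^2\|\xi_j\|^2$ sum to at most $C\nu_k$. The cross term satisfies

$$(\gamma/c)\alpha_j\|w_j\|\|e_j\|\le\tfrac\kappa2\|e_j\|^2+O(\alpha_j^2)\|w_j\|^2.$$

The resulting coefficient of $\|w_j\|^2$ is $-\alpha_j(\frac32-\gamma-O(\alpha_j))$. This proves (29) once $k_0$ is large enough.

Next, $h_{j+1}\ge\ell_j(x_{j+1})$ and (27) give

$$\begin{aligned}\Delta\Phi_j&=\eta_j(\pi_{j+1}-h_{j+1}-\Phi_j)\le\eta_j\langle s_{j+1}-\bar s_j,x_{j+1}\rangle\\&=\langle\bar g_{j+1},x_{j+1}\rangle-\langle\bar g_j,x_j\rangle-\langle\bar g_j,\Delta x_j\rangle-\eta_j\|r_{j+1}\|^2.\end{aligned}\tag{31}$$

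Summing, and using $\Phi_l\ge0$, Lemma 5 and (29), we get

$$\sum_{j\ge k}\alpha_j\|r_{j+1}\|^2\le C(\Phi_k+M_k+\nu_k).$$

The other two parts of $M_{j+1}$ are controlled by (29), since $\|w_{j+1}\|\le\|w_j\|+C\|e_j\|$ by (18). This proves (30). $\square$

**Theorem 3.** *Let Assumption 2 hold, let $0<\gamma<3/2$, and suppose that $\{x_k\}$ is bounded. Then*

$$\|Ax_k-b\|+|f(x_k)-f^*|=o(1/S_k)=o(1/\log\Lambda_k).\tag{32}$$

*Moreover, $\|r_k\|+\|e_k\|\le C/S_k$ for $k\ge k_0$, where $C$ depends only on $D$ and the parameters.*

*Proof.* By (30) with $k=k_0$, we have $\sum_{k\ge k_0}\alpha_kM_{k+1}\le C$. The first equality in (31) gives

$$\sum_{k\ge k_0}\eta_k\Phi_k\le\sum_{k\ge k_0}\eta_k\pi_{k+1}\le C,\qquad\Phi_{k+1}\le\Phi_k+\pi_{k+1}.$$

So $\sum_{k\ge k_0}\alpha_k\Phi_{k+1}\le C$ as well. Applying (30) at $k+1$ yields

$$\sum_{j\ge k}\alpha_jM_{j+1}\le C(\Phi_{k+1}+M_{k+1}+\nu_{k+1}).$$

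Multiply by $\alpha_k$, sum over $k\ge k_0$, and exchange the order of summation. This gives

$$\sum_{j\ge k_0}\alpha_jS_{j+1}M_{j+1}\le C.\tag{33}$$

For $S_l>2S_{k_0}$, let $I_l=\{j<l:S_{j+1}\ge S_l/2\}$. Then $\sum_{j\in I_l}\alpha_jS_{j+1}\ge S_l^2/4$. By (29), $M_l\le M_{j+1}+C\exp(-\gamma S_l/6)$ for every $j\in I_l$. Hence

$$S_l^2M_l\le4\sum_{j\in I_l}\alpha_jS_{j+1}M_{j+1}+CS_l^2\exp(-\gamma S_l/6).$$

By (33), the right side is at most $C$ and tends to zero. The finitely many remaining indices are covered by (29). This proves the claims on $r_k$, and (29) with $l=k+1$ gives the bound on $e_k$. Finally,

$$h_k=G_k+\langle\bar s_k,x_k\rangle-\Phi_k\le G_k+\langle\bar g_k,x_k\rangle-\langle p_k,r_k\rangle=o(1/S_k),$$

and (32) follows from (16). $\square$

**Theorem 4.** *Let Assumption 2 hold, let $0<\gamma<3/2$, and suppose that $\inf_k\beta_k>0$. For every positive sequence $\psi_k\to0$, there are a problem in $\mathbb R$ with compact $\operatorname{dom}f$ and a unique solution, and a feasible start, such that*

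$$\limsup_{k\to\infty}\frac{S_k|Ax_k-b|}{\psi_k}=\limsup_{k\to\infty}\frac{S_k(f(x_k)-f^*)}{\psi_k}=\infty .$$

*Proof.* Let $1\ge d_1>d_2>\cdots$ tend to zero; these numbers are chosen below. Let $h$ be continuous on $[-d_1,0]$, with $h(0)=0$ and slope $-4^{-i}$ on $(-d_i,-d_{i+1})$, and let $h=+\infty$ elsewhere. Take

$$f(x)=h(x)-x,\qquad A=1/\sqrt\sigma,\qquad b=0.$$

Then $(0,-\sqrt\sigma)$ is a KKT pair, its normalized function is $h$, and $B=1$. Start from $x_0=0$ and $p_0=1$.

We may take $D=1$ for every choice of $\{d_i\}$. We also have $e_k^2=c\beta_kg_k^2/(1-\alpha_k)$ and $s_{k+1}+p_k=g_k-x_{k+1}$. So Theorem 3 gives a constant $C_0\ge S_{k_0}$, independent of $\{d_i\}$, with

$$|s_{k+1}+p_k|+\gamma|x_k|\le C_0/S_k\qquad\text{whenever }S_k\ge C_0.\tag{34}$$

Put $T_i=4^{-i}/(3d_i)$. Choose the $d_i$ so small that $T_i\ge2C_04^{i+1}$ and that $\psi_k\le8^{-i}$ whenever $S_k\ge T_i$.

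The sequence $p_k$ is nonincreasing, because $x_k\le0$. By Theorem 2 its limit satisfies (10). This limit is nonpositive, since $h$ has left derivative zero at $0$. Let $k_i$ and $l_i$ be the first indices with $p_k\le3\cdot4^{-i}$ and $p_k\le2\cdot4^{-i}$, respectively.

We show by induction that $S_{k_i}\ge2C_04^i$. For $i=1$, we have $\frac14\le p_0-p_{k_1}\le\gamma d_1S_{k_1}$, so $S_{k_1}\ge T_1$, which suffices.

Suppose the claim holds for $i$. By (34),

$$p_{k_i}\ge p_{k_i-1}-\gamma|x_{k_i}|>\tfrac52\,4^{-i},$$

so $k_i<l_i$. For $k_i\le k<l_i$, (34) also gives $-s_{k+1}\in(4^{-i},4^{1-i})$. Such subgradients occur only at $-d_i$, so $x_{k+1}=-d_i$. Therefore

$$\gamma d_i(S_{l_i}-S_{k_i})=p_{k_i}-p_{l_i}\ge\tfrac12\,4^{-i}.$$

It follows that $S_{k_{i+1}}\ge S_{l_i}\ge T_i$, which completes the induction.

We have also shown that

$$S_{l_i}|x_{l_i}|\ge T_id_i=\tfrac13\,4^{-i}\ge\tfrac13\,2^i\psi_{l_i}.$$

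Since $f(x)-f^*\ge|x|$, both assertions follow. $\square$

**Remark 5.** For constant $\beta_k$, the exact rate of C-APPA on problems with bounded iterates is thus $o(1/\log k)$. Without momentum, the proximal method of multipliers is a PPA [2], and its feasibility error is $o(k^{-1/2})$ by the fixed-point residual estimate in [20].

## 5. Conclusions

When the penalty is fixed, primal momentum limits the multiplier step. For constant parameters the exact trade-off is (4). For Güler's rule under Assumption 2, the threshold over problems in Hilbert spaces is $\frac32\alpha_k$. In particular, the errors of C-APPA vanish and its multipliers converge weakly without a positive lower bound on $\alpha_k$. With a constant proximal parameter, however, the admissible multiplier steps sum only to order $\log k$, and this sum determines the rate for bounded iterates.

Three questions about Güler's rule are not settled here. They are the endpoint $\gamma=3/2$, the existence of a finite-dimensional divergent example for $\gamma>3/2$, and the convergence of the primal sequence when the solution is not unique.

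## References

[1] B. Martinet, "Régularisation d'inéquations variationnelles par approximations successives," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 4, pp. 154–158, 1970.

[2] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Mathematics of Operations Research*, vol. 1, pp. 97–116, 1976.

[3] Y. Nesterov, "A method for solving the convex programming problem with convergence rate $O(1/k^2)$," *Doklady Akademii Nauk SSSR*, vol. 269, pp. 543–547, 1983.

[4] O. Güler, "New proximal point algorithms for convex minimization," *SIAM Journal on Optimization*, vol. 2, pp. 649–664, 1992.

[5] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

[6] C. Chen, S. Ma, and J. Yang, "A general inertial proximal point algorithm for mixed variational inequality problem," *SIAM Journal on Optimization*, vol. 25, pp. 2120–2142, 2015.

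[7] C. Chen, R. H. Chan, S. Ma, and J. Yang, "Inertial proximal ADMM for linearly constrained separable convex optimization," *SIAM Journal on Imaging Sciences*, vol. 8, pp. 2239–2267, 2015.

[8] L. T. K. Hien, D. N. Phan, and N. Gillis, "Inertial alternating direction method of multipliers for non-convex non-smooth optimization," *Computational Optimization and Applications*, vol. 83, pp. 247–285, 2022.

[9] X. He, R. Hu, and Y.-P. Fang, "'Second-order primal' + 'first-order dual' dynamical systems with time scaling for linear equality constrained convex optimization problems," *IEEE Transactions on Automatic Control*, vol. 67, pp. 4377–4383, 2022.

[10] H. Li and Z. Lin, "Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis," *Journal of Scientific Computing*, vol. 79, pp. 671–699, 2019.

[11] S. Sabach and M. Teboulle, "Faster Lagrangian-based methods in convex optimization," *SIAM Journal on Optimization*, vol. 32, pp. 204–227, 2022.

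[12] R. I. Boţ, E. R. Csetnek, and D.-K. Nguyen, "Fast augmented Lagrangian method in the convex regime with convergence guarantees for the iterates," *Mathematical Programming*, vol. 200, pp. 147–197, 2023.

[13] X. He, N.-J. Huang, Y.-B. Xiao, and Y.-P. Fang, "Convergence of iterates and improved rates for accelerated augmented Lagrangian methods for linearly constrained convex optimization," arXiv:2605.19467, 2026.

[14] S. Lu and Z. Wei, "Convergence analysis on an accelerated proximal point algorithm for linearly constrained optimization problems," *Mathematical Problems in Engineering*, vol. 2020, 2020.

[15] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[16] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

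[17] R. I. Boţ, E. R. Csetnek, and D.-K. Nguyen, "Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time," arXiv:2203.10947, 2022.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, Eds., *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[20] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*, pp. 115–163, Springer, 2016.
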